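# From Shared to Private Random Bits: The Exact Rate for Acyclic Programs on Binary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic Turing machines generate exactly the enumerable semi-measures. Icard asked whether this remains true when no random bit may be a direct cause of two variables. We determine the exact exponential cost of private randomness for programs that write $n$ binary variables once each, in a possibly adaptive order, with each mechanism seeing only earlier values and its own bits. Such programs dominate every enumerable semi-measure up to a factor $(2-\sqrt2)^n$, and in the worst case no program improves on this by more than a factor $O(n)$. It follows that binary predictors with enumerable conditional probabilities have optimal worst-case regret $\log_2(1+1/\sqrt2)\approx0.7716$ bits per symbol against Kolmogorov complexity. The same number is the limit, as the number of players grows, of the constant in Bauwens's asymmetry of online complexity.

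## 1 Motivation

A causal model is usually pictured as a collection of separate mechanisms, each with its own source of noise. Pearl calls acyclic models of this kind *Markovian* [11]. Independence of the sources is what allows conditional independence to be read off a graph. In ordinary probability theory it places no restriction on the joint distribution, since each variable can be sampled from its conditional distribution given the earlier ones.

For programs the situation is less clear. Icard [8] develops causal models based on probabilistic Turing machines that need not halt. These generate all enumerable semi-measures ([7]; [8, Prop. 3]). He proposes, as one way to secure the usual consequences of d-separation, that no random bit should be a direct cause of two variables, and he asks whether universality would survive [8, §3.2]. The ordinary argument is unavailable because a ratio of enumerable numbers need not be enumerable. A mechanism must commit probability to a value before it knows what the target will eventually require.

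**Example 1** (after Bauwens [3]). Take two binary variables, written in order, and give the outcome $00$ weight $1/4$. If a program produces $00$ with probability above $1/4$, we eventually see that one of its mechanisms has committed more than $1/2$ to the value $0$. If it is the first mechanism, give $11$ weight $1/2$. If it is the second, give $01$ weight $1/2$. In every case some outcome of positive weight has probability no greater than its weight, although the weights sum to at most $3/4$.

That some loss occurs is therefore known. For two variables with large ranges, Bauwens [2, §2.2] derives an unbounded loss from Gács's theorem on the complexity of complexity [5]. For $n$ binary variables in a fixed order, his bound for two alternating sources [3] shows that a program may fall short of its target by a factor of about $(2/3)^{n/2}$. In the other direction, tossing a fair coin for each variable loses at most $2^{-n}$. These bounds place the best factor per variable between $0.5$ and $0.817$.

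We show that it is exactly
$$\gamma=2-\sqrt2\approx0.5858,$$
even when the order of the variables may depend on the values already written. The upper and lower bounds differ by a factor linear in $n$. The constant also arises in a question that does not mention causation.

**Example 2.** Suppose $m$ actors recite a binary string, speaking one bit each in rotation. Each hears everything said so far and memorizes a shortest program for producing his or her own bits. How much more must they memorize in total than a single actor would? For $m=2$, Bauwens [3] shows that the worst-case excess per bit is at least $\frac12\log_2\frac32$ and less than $\frac12$. For general $m$ the direct upper bound is $1-1/m$. We prove that the excess per bit is asymptotically at most $\log_2(1/\gamma)$ for every $m$, and that it tends to this value as $m\to\infty$.

Section 2 defines the programs, Section 3 gives the construction, and Section 4 proves it optimal. Section 5 treats prediction, Example 2, and programs with feedback. Throughout we regard enumerations as moves in a game, a standard method in algorithmic information theory [10].

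## 2 Giving Each Variable Its Own Bits

Our programs take an input $n\ge1$ and, if they halt, assign values to binary variables $X_1,\dots,X_n$. Write $P_{\mathsf T}(x)$ for the probability that $\mathsf T$, on input $|x|$, halts with values $x$. There are no further variables. A hidden variable holding the whole sample would make the question trivial.

A nonnegative function is *enumerable* if it is the limit of a computable nondecreasing sequence of rational approximations. An *enumerable family* is an enumerable function $P$ on binary strings with $\sum_{|x|=n}P(x)\le1$ for each $n$. The universality result [8, Prop. 3] says that every enumerable semi-measure is the output distribution of a probabilistic machine, and conversely. Its proof is effective in the enumeration, so the enumerable families are exactly the functions $P_{\mathsf T}$.

Use a pairing function to split the random tape into independent infinite *tracks* $R^{(1)},R^{(2)},\dots$.

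**Definition 1.** A *Markovian program* consists of two routines, a scheduler and a mechanism, either of which may diverge. On input $n$ it performs $n$ rounds:

1. The scheduler, given $n$ and the list of assignments made so far, deterministically names an unwritten variable $X_i$.
2. The mechanism, given $n$, that list, $i$, and access to $R^{(i)}$, returns the value of $X_i$.

An improper answer counts as divergence. The program is *ordered* if it always schedules $X_1,\dots,X_n$ in that order.

This is how we interpret the stipulation in [8]: once the other variables are fixed, only track $i$ has any say in the value of $X_i$. The formal test in [8] instead compares runs on finite bit strings that differ in one place. If both runs must be defined, that test is too weak for its purpose. Consider a program that copies its first random bit into both $X_1$ and $X_2$, and reads one further, unused bit when the first is $1$. It halts on the strings $0$, $10$ and $11$, so the test finds no dependence on any bit. Its graph is empty, yet $X_1$ and $X_2$ are perfectly correlated.

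**Definition 2.** A *table* is a collection of numbers $q(a\mid u)\ge0$, for bits $a$ and strings $u$, with $q(0\mid u)+q(1\mid u)\le1$. It has *depth $n$* if it is given only for $|u|<n$. We use the corresponding capital letter for the product
$$Q(x)=\prod_{i\le|x|}q(x_i\mid x_{<i}).$$

Since the tracks are independent, an ordered Markovian program has $P_{\mathsf T}=Q$ on $\{0,1\}^n$, for a table that is enumerable uniformly in $n$. Conversely, any such sequence of tables comes from an ordered Markovian program, by applying universality to each $q(\cdot\mid u)$.

**Definition 3.** A class of programs *attains rate $r$* if, for every enumerable family $P$, there are a program $\mathsf T$ in the class and a constant $c>0$ with $P_{\mathsf T}(x)\ge c\,r^{|x|}P(x)$ for all $x$.

Unrestricted programs attain rate $1$. We will show that Markovian programs attain $\gamma$ and no greater rate. Below, $\varepsilon$ is the empty string and logarithms are to base 2.

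## 3 Simulating with Private Bits

Imagine that the target is enumerated as a stream of weighted requests. If the first mechanism has committed probability $q_a$ to the value $a$, a request for a string beginning with $a$ must be passed to the later mechanisms with its weight multiplied by about $1/q_a$. Raising $q_a$ reduces this burden, but uses probability that the other value may need later.

The following rule balances the two. Put $\rho=1-1/\sqrt2$ and begin with $q_0=q_1=\rho$. On a request $(a,w)$, where $a$ is a bit and $w\ge0$, compute
$$q_a'=\min\Big\{\sqrt{q_a^2+\sqrt2\,\gamma w},\ 1-q_{1-a}\Big\},\qquad r=\gamma w-\frac{(q_a')^2-q_a^2}{\sqrt2},$$
$$\ell=\sqrt2\,(q_a'-q_a)+\frac{r}{q_a'}.$$
Then replace $q_a$ by $q_a'$. Call $\ell$ the *load* of the request.

Until $q_0+q_1$ reaches $1$, this rule keeps $q_a=\rho+L_a/\sqrt2$, where $L_a$ is the total load on $a$. The same linear function, and the constant $2-\sqrt2$, occur in the analysis of fully online fractional matching by Huang et al. [6]. We do not use their results.

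**Lemma 1.** The numbers $q_0,q_1$ never decrease, and $q_0+q_1\le1$ throughout. Every request satisfies $q_a'\ell\ge\gamma w$. If the weights of all requests sum to at most $1$, then for each $a$ the loads of the requests for $a$ sum to at most $1$.

*Proof.* The first assertion follows by induction from the formula for $q_a'$. That formula also gives $r\ge0$. Since $2q_a'\ge q_a'+q_a$,
$$q_a'\ell\ \ge\ \frac{(q_a')^2-q_a^2}{\sqrt2}+r=\gamma w.$$

A request has $r>0$ only if $q_0+q_1=1$ after it is processed, and from then on neither number changes. Consider any finite initial segment of the requests. Let $r^*$ be the sum of their values of $r$, and let $q_0,q_1$ be the numbers at its end. The total load on $a$ is at most
$$\sqrt2\,(q_a-\rho)+\frac{r^*}{q_a}=1-\sqrt2\,(1-q_a)+\frac{r^*}{q_a}.$$
If $r^*=0$ we are done. Otherwise $q_0+q_1=1$. Summing the definition of $r$, and using $1-2\rho^2=\sqrt2\,\gamma$, gives
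$$r^*\le\gamma-\frac{q_0^2+q_1^2-2\rho^2}{\sqrt2}=\sqrt2\,q_0q_1.$$
Hence $r^*/q_a\le\sqrt2\,(1-q_a)$. □

**Proposition 1.** Let $\mu$ be enumerable, with $\sum_x\mu(x)\le1$, the sum being over all binary strings. From an enumeration of $\mu$ one can effectively obtain an enumerable table, with all entries at least $\rho$, such that
$$Q(x)\ge\gamma^{|x|}\mu(x)\quad\text{for all }x.$$
Consequently, for every enumerable family $P$ there is an ordered Markovian program with $P_{\mathsf T}(x)\ge\gamma^{|x|}P(x)$ for all $x$.

*Proof.* Write $\mu(x)=\sum_{t:\,z_t=x}w_t$ for a computable sequence of strings $z_t$ and rationals $w_t\ge0$. Keep a separate copy of the rule for each string $u$.

At stage $t$, set $w_t^\varepsilon=w_t$ and move along $z_t$. For each prefix $ua$ of $z_t$ in turn, submit $(a,w_t^u)$ to copy $u$, and let $w_t^{ua}$ be the resulting load. Put $w_t^u=0$ when $u$ is not a prefix of $z_t$. By Lemma 1 and induction on $|u|$,
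$$\sum_t w_t^u\le1\quad\text{for every }u.$$

Let $q(a\mid u)$ be the limit of $q_a$ in copy $u$. All intermediate values are uniformly computable reals, so this table is enumerable. If $z_t=x$, multiplying the inequalities of Lemma 1 along $x$ gives $Q(x)\,w_t^x\ge\gamma^{|x|}w_t$. Summing over these $t$ proves the bound.

For the last assertion, apply the construction, uniformly in $n$, to the restriction of $P$ to $\{0,1\}^n$. □

## 4 Optimality

The construction treats each variable separately, so one might expect that coordinating the mechanisms would do better. To rule this out we construct an opponent.

Think of $Q(y)$ as the current price of the string $y$. Prices can only rise. The opponent is a buyer who must purchase some single string many times and wishes to spend little in total. The case of one variable is related to the problem of picking a winner online [1]. We first find a function that bounds the buyer's remaining expenses in that case, and then compose it along the tree of strings.

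### 4.1 A Potential for One Variable

On $[0,1]^2$ define
$$\psi(s,t)=st-\tfrac12\max\{0,s+t-1\}^2.$$
This function is symmetric, $\psi(0,t)=0$, and
$$\frac{\partial\psi}{\partial s}=\min\{t,1-s\}.\tag{1}$$
It is therefore nondecreasing and concave in each argument separately, and positive on $(0,1]^2$.

Let $q=(q_0,q_1)$ and $c=(c_0,c_1)$ be pairs of positive numbers with $q_0+q_1\le1$. Intuitively, $c_a$ is how much of item $a$ remains and $q_a$ is its price. Put $\kappa_a=c_a/(1-q_a)$, and call $\kappa$ *admissible* if $\kappa\ge\max\{\kappa_0,\kappa_1\}$. Define
$$g(\kappa,c)=\kappa\,\psi(c_0/\kappa,c_1/\kappa),\qquad V(q,c)=\max_{\kappa\text{ admissible}}g(\kappa,c).$$
With $\|c\|=\sqrt{c_0^2+c_1^2}$, expansion gives
$$g(\kappa,c)=\begin{cases}c_0+c_1-\dfrac\kappa2-\dfrac{\|c\|^2}{2\kappa}&\text{if }\kappa\le c_0+c_1,\\[2mm] c_0c_1/\kappa&\text{if }\kappa\ge c_0+c_1.\end{cases}$$
This increases up to $\kappa=\|c\|$ and decreases afterwards. So the maximum defining $V$ is attained at
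$$\kappa=\max\{\kappa_0,\kappa_1,\|c\|\},\tag{2}$$
and $V(q,c)\le c_0+c_1-\|c\|$.

**Lemma 2.**

1. $V$ is positive, nonincreasing in $q_0$ and $q_1$, and nondecreasing in $c_0$ and $c_1$.
2. $V(q,c)\le\gamma\max\{c_0,c_1\}$.
3. If $\kappa_a\le\kappa_{1-a}$ and $0\le d<c_a$, then lowering $c_a$ by $d$ lowers $V(q,c)$ by at least $q_ad$.

*Proof.* Positivity is inherited from $\psi$, and raising $q$ shrinks the admissible set. Suppose $c_1$ is multiplied by $\lambda\ge1$. If $\kappa$ was admissible before, $\lambda\kappa$ is admissible afterwards. Concavity and $\psi(0,t)=0$ give
$$\lambda\kappa\,\psi\Big(\frac{c_0}{\lambda\kappa},\frac{c_1}\kappa\Big)\ge\kappa\,\psi\Big(\frac{c_0}\kappa,\frac{c_1}\kappa\Big).$$
The argument for $c_0$ is symmetric. This proves part 1.

For part 2, raise both coordinates to their maximum and use $V(q,c)\le c_0+c_1-\|c\|$.

For part 3, assume $a=0$ and put $c'=(c_0-d,c_1)$. By (2), the maximizer for $c'$ is $\kappa=\max\{\kappa_1,\|c'\|\}$. Since $\kappa_1\ge\kappa_0$, this $\kappa$ is also admissible for $c$. By (1),
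$$V(q,c)-V(q,c')\ \ge\ g(\kappa,c)-g(\kappa,c')=\int_{c_0-d}^{c_0}\min\Big\{\frac{c_1}\kappa,\ 1-\frac s\kappa\Big\}\,ds.$$
It remains to see that both terms in the minimum are at least $q_0$. For the second, $1-s/\kappa\ge1-c_0/\kappa_0=q_0$. For the first there are two cases. If $\kappa=\kappa_1$, then $c_1/\kappa=1-q_1\ge q_0$. If $\kappa=\|c'\|$, then $\kappa\le s+c_1$, so $c_1/\kappa\ge1-s/\kappa\ge q_0$. □

Part 3 holds for decrements of every size, with no error term. This allows us to iterate it to any depth.

**Lemma 3.** There is an algorithm with the following behavior. Given $n,B\ge1$, it receives positive rational tables $q^1\le q^2\le\cdots$ of depth $n$, one at a time, and responds to $q^t$ by choosing a string $y^t\in\{0,1\}^n$. As long as no string has been chosen more than $B$ times, it continues to respond, and
$$\sum_t Q^t(y^t)\le(B+1)\gamma^n.$$

*Proof.* For $|y|=n$, let $W_y$ be $B+1$ minus the number of times $y$ has been chosen. For shorter strings, using the current table $q$, define
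$$W_u=V\big(q(\cdot\mid u),(W_{u0},W_{u1})\big).$$
These numbers remain positive as long as no string has been chosen more than $B$ times. Initially $W_\varepsilon\le(B+1)\gamma^n$, by Lemma 2(2). Passing to a larger table cannot increase any $W_u$, by Lemma 2(1) and induction from the leaves.

To choose $y$, start at $\varepsilon$. From $u$, move to a child $ua$ that minimizes
$$\frac{W_{ua}}{1-q(a\mid u)}.$$
By (2), all these quantities are explicitly given real algebraic numbers, so the comparisons are decidable.

Choosing $y$ lowers $W_y$ by $1$ and changes nothing off the path to $y$. Let $d_i$ be the resulting drop at the prefix of length $i$. Then $d_n=1$, and Lemma 2(3) gives $d_{i-1}\ge q(y_i\mid y_{<i})\,d_i$. Hence $W_\varepsilon$ drops by at least $Q(y)$. The sum of these drops is at most its initial value. □

### 4.2 Defeating a Program

We now let each purchase be a demand that the program double the probability of the chosen string. No string can have its probability doubled very often.

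**Proposition 2.** From any Markovian program $\mathsf T$ one can effectively obtain an enumerable family $P$ such that, for every $n\ge1$, some $x\in\{0,1\}^n$ has $P(x)>0$ and
$$P_{\mathsf T}(x)\le(4n+3)\,\gamma^nP(x).$$
Moreover, a single enumerable family $P^*$ has this property against every Markovian program, with an additional constant factor depending on the program. Thus $\gamma$ is the greatest rate that Markovian programs attain.

*Proof.* Fix $n$. We enumerate a function $\mu$ on $\{0,1\}^n$, beginning with $\mu(x)=4^{-n}$ everywhere. We will arrange that $P_{\mathsf T}(x)\le\mu(x)$ for some $x$.

First run the scheduler along every branch of possible values, and wait until it has specified a complete decision tree of depth $n$. If this never happens, it diverges at some node. Every assignment consistent with that node then has probability $0$, and nothing more is needed.

Otherwise, identify each assignment with its path through the tree. Under this identification $P_{\mathsf T}=Q$ for an enumerable table $q$ of depth $n$, because each track is used once on each path. Let $q^{(s)}$ be nonnegative, nondecreasing rational approximations to $q$. Repeat these steps:

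1. Wait for a new stage $s$ at which $Q^{(s)}(y)>\mu(y)$ for all $y$.
2. Give $q^{(s)}$, which is then positive, to the algorithm of Lemma 3 with $B=2n$.
3. For the chosen string $y$, raise $\mu(y)$ to $2Q^{(s)}(y)$.

A string chosen $j$ times has weight at least $2^j4^{-n}$. If one is chosen $2n$ times, its weight is at least $1$ and step 1 can never finish again. So no string is chosen more than $2n$ times, and some execution of step 1 lasts forever. As there are finitely many strings, some $x$ has $Q(x)\le\mu(x)$ in the limit.

In all cases, Lemma 3 and $\gamma>1/2$ give
$$\sum_x\mu(x)\le2^{-n}+2(2n+1)\gamma^n\le(4n+3)\gamma^n.$$
Dividing $\mu$ by the right-hand side defines $P$ on strings of length $n$.

Finally, list all pairs of routines as $\mathsf T_1,\mathsf T_2,\dots$, let $P^1,P^2,\dots$ be the corresponding families, and put $P^*=\sum_{e\ge1}2^{-e}P^e$. □

In particular, no Markovian program generates $P^*$, or even dominates a positive constant multiple of it. This remains so if we append a final test that inspects all the tracks and may refuse to halt, since such a test only lowers probabilities.

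## 5 Prediction and Shared Sources

Write
$$\alpha=\log(1/\gamma)=\log(1+1/\sqrt2)\approx0.7716.$$
Let $K$ and $C$ be prefix and plain Kolmogorov complexity. We use two standard facts [9]. First, $2^{-K(x)}$ is enumerable and sums to at most $1$. Second, if $P$ is an enumerable family and $|x|=n\ge2$, then both $K(x)$ and $C(x)$ are at most $-\log P(x)+O(\log n)$.

An enumerable table is a predictor whose next-bit probabilities can be approximated from below. Its cumulative logarithmic loss on $x$ is $-\log Q(x)$.

**Proposition 3.** Some enumerable table satisfies $-\log Q(x)\le K(x)+\alpha|x|$ for all $x$. For every enumerable table and every $n\ge2$, some $x$ of length $n$ satisfies
$$-\log Q(x)\ge K(x)+\alpha n-O(\log n),$$
where the implied constant depends on the table.

*Proof.* For the first claim apply Proposition 1 to $2^{-K}$. For the second apply Proposition 2 to the ordered program defined by the table, and take logarithms. □

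### 5.1 Reusing Tracks

Suppose the variables are written in order, but variables whose indices agree modulo $m$ all read the same track. They may then have random bits as common causes. We show that this gains little when $m$ is large.

**Definition 4** ([4, 3]). Fix $m\ge2$ and $j\in\{1,\dots,m\}$. An *online semi-measure for class $j$* is a function $M$ from binary strings to $[0,1]$ such that $M(u0)+M(u1)\le M(u)$ when $|u|+1\equiv j\pmod m$, and $M(u0)=M(u1)=M(u)$ otherwise.

For a program of the kind just described and a given input $n$, let $M_j(u)$ be the probability that track $j$ makes the mechanism return $u_i$ on history $u_{<i}$, for every $i\le|u|$ with $i\equiv j$. These are enumerable online semi-measures on strings of length at most $n$, and independence of the tracks gives $P_{\mathsf T}(x)=\prod_jM_j(x)$.

**Proposition 4.** Let $n=km$, and put $D=8(m^2+1)\gamma^m$. From $n$ and enumerations of online semi-measures $M_1,\dots,M_m$ for the respective classes, one can effectively obtain an enumerable semi-measure $P$ on $\{0,1\}^n$ such that some $x$ has $P(x)>0$ and
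$$\prod_jM_j(x)\le D^kP(x).$$

*Proof.* We define a procedure $A(u,\beta)$, where $|u|=n-hm$ and $\beta=(\beta_1,\dots,\beta_m)$ is a vector of positive rationals. It deposits weight on length-$n$ extensions of $u$. By induction on $h$ we ensure two properties:

(a) However long it runs, it deposits at most $D^h\prod_j\beta_j$ in total.

(b) If $M_j(u)\le\beta_j$ for all $j$ and it is never interrupted, it deposits on some $x$ a positive weight of at least $\prod_jM_j(x)$.

If $h=0$, it deposits $\prod_j\beta_j$ on $u$.

Suppose $h>0$. For $|w|=j-1<m$ put
$$p(a\mid w)=M_j(uwa)/\beta_j,$$
and let $p^{(s)}$ be nonnegative, nondecreasing rational approximations. Because $|u|$ is a multiple of $m$, we have $M_j(uw)=M_j(u)$. So $p$ is a table under the hypothesis of (b). Also, for $|y|=m$,
$$M_j(uy)=\beta_j\,p(y_j\mid y_{<j}).\tag{3}$$

The procedure keeps its own copy of the algorithm of Lemma 3, with depth $m$ and $B=m^2$. Starting with $s=0$, it works in rounds:

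1. If $p^{(s)}$ is not a table, stop permanently.
2. Give the positive table $q=(p^{(s)}+1/m)/(1+2/m)$ to the algorithm, obtaining $y$.
3. Run $A(uy,\beta')$, where $\beta_j'=\beta_j\big(p^{(s)}(y_j\mid y_{<j})+1/m\big)$.
4. In parallel, search for $s'>s$ and $j$ with $p^{(s')}(y_j\mid y_{<j})>p^{(s)}(y_j\mid y_{<j})+1/m$. If they are found, interrupt the call in step 3, together with all its subcalls, and begin a new round at $s'$.

Whenever $y$ is chosen, the sum $\sum_jp^{(s)}(y_j\mid y_{<j})$ lies in $[0,m]$. It rises by more than $1/m$ between successive choices of $y$. Hence no string is chosen more than $m^2$ times, and there are finitely many rounds.

In each round,
$$\prod_j\beta_j'=(1+2/m)^m\,Q(y)\prod_j\beta_j\le8\,Q(y)\prod_j\beta_j.$$
By Lemma 3, the values $Q(y)$ sum over the rounds to at most $(m^2+1)\gamma^m$. The inductive hypothesis now gives (a).

Under the hypothesis of (b), the procedure never stops at step 1. So the search in its last round never succeeds, and that round's call is never interrupted. By (3), $M_j(uy)\le\beta_j'$ for all $j$ in that round. The inductive hypothesis gives (b).

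Run $A(\varepsilon,(1,\dots,1))$ and divide the deposited weights by $D^k$. □

We can now return to Example 2. Fix $m$ and an optimal machine $U$. Following [3, 4], let $C_j(x)$ be the least length of a program $z$ such that $U(z,x_{<i})=x_i$ for all $i\le|x|$ with $i\equiv j\pmod m$. Define
$$b_m=\limsup_{|x|\to\infty}\frac{C_1(x)+\dots+C_m(x)-C(x)}{|x|}.$$
We use the online coding theorem of Chernov, Shen, Vereshchagin and Vovk [4], stated for two classes in [3, Theorem 4]. It says that if $M$ is an enumerable online semi-measure for class $j$ and $L=-\log M(x)$, then $C_j(x)\le L+O(\log(L+2))$.

**Proposition 5.** For every $m\ge2$,
$$\alpha-\frac{\log\big(8(m^2+1)\big)}m\ \le\ b_m\ \le\ \alpha.$$
In particular, $\lim_{m\to\infty}b_m=\log(1+1/\sqrt2)$.

*Proof.* Take the table that Proposition 1 gives for $2^{-K}$, and put
$$M_j(x)=\prod_{i\le|x|,\ i\equiv j}q(x_i\mid x_{<i}).$$
This is an enumerable online semi-measure. Since all entries are at least $\rho$, we have $-\log M_j(x)=O(n)$ for $n=|x|$. The online coding theorem gives
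$$\sum_jC_j(x)\le-\log Q(x)+O(\log n)\le K(x)+\alpha n+O(\log n).$$
As $K(x)\le C(x)+O(\log n)$, this proves $b_m\le\alpha$.

For the lower bound, give each program $z$ the weight $2^{-|z|}/\big((|z|+1)(|z|+2)\big)$. These weights sum to $1$. Let $M_j(x)$ be the total weight of the programs that correctly produce the class-$j$ bits of $x$. This is an enumerable online semi-measure. Since $C_j(x)\le n+O(1)$, it satisfies $-\log M_j(x)\le C_j(x)+O(\log n)$.

Proposition 4 is uniform in $n=km$. For each such $n$ it yields a string $x$ with
$$\sum_jC_j(x)\ge-\log P(x)-k\log D-O(\log n)\ge C(x)-\frac nm\log D-O(\log n).$$
Substituting the value of $D$ completes the proof. □

### 5.2 A Note on Feedback

The programs of [8] may overwrite variables and have cyclic graphs. For these we can prove an exponential loss, but we do not determine the exact rate.

Say that a program *keeps its tracks apart* if, for every $i$, any two halting runs on the same input that agree on track $i$ and on the final values of all variables other than $X_i$ also agree on $X_i$. Every Markovian program has this property. The property itself requires no order among the variables.

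**Proposition 6.** Programs that keep their tracks apart attain no rate greater than $2/3$.

*Proof.* Fix such a program and an input $n$. Let $q_i(x)$ be the measure of the set of contents of track $i$ that occur in some run with output $x$. This set is effectively open, so $q_i$ is enumerable. Write $x^{\oplus i}$ for $x$ with its $i$th bit flipped. Independence of the tracks and the defining property give, respectively,
$$P_{\mathsf T}(x)\le\prod_iq_i(x),\qquad q_i(x)+q_i(x^{\oplus i})\le1.$$

Put $\mu(x)=3^{-n}$ everywhere, and wait for a stage $s$ at which $\prod_iq_i^{(s)}(x)>3^{-n}$ for all $x$. If none comes, some $x$ has $P_{\mathsf T}(x)\le\mu(x)$.

Otherwise, the inequality of arithmetic and geometric means gives $\frac1n\sum_iq_i^{(s)}(x)>1/3$ for all $x$. By averaging over $x$, we can find $y$ with $\frac1n\sum_iq_i^{(s)}(y^{\oplus i})>1/3$. Then $\frac1n\sum_iq_i(y)<2/3$, so $P_{\mathsf T}(y)<(2/3)^n$. Raise $\mu(y)$ to $(2/3)^n$.

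The total weight is at most $2(2/3)^n$, even if this construction is applied to a program without the property. Normalize by that bound and mix over all programs, as in Proposition 2. □

## 6 Conclusion

Requiring independent noise costs nothing for ordinary probability distributions. For enumerable semi-measures and acyclic programs on binary variables, it costs a factor of $2-\sqrt2$ per variable in the worst case. A fixed order and one local update rule achieve this rate. Choosing the order adaptively does not improve it, and sharing bits among variables $m$ places apart improves it by an amount that vanishes as $m$ grows.

Two questions remain open. The first is the value of $b_m$ for a fixed $m$, including Bauwens's original case $m=2$. The second is whether feedback helps. For programs that merely keep their tracks apart, we have shown only that the optimal rate lies between $2-\sqrt2$ and $2/3$.
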